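\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{Sharp Fourier Recovery Rates for Multi-Level Learning in Inverse Scattering Problems with Multi-Frequency Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine which Fourier modes the multi-level network of Liu, Cao, Lin and Zhong learns, and how fast. Their theorem shows that an infinitely wide subnetwork, if its parameters converge, matches each training target on a countable set of frequencies. It requires fewer samples than measurement directions. For any number of samples with generic data, we prove that the output after training time $t$ has Fourier transform $(1-e^{-t\lambda(\xi)})\hat f(\xi)$ on the whole plane, up to an error $O(t^{-\gamma})$ for every $\gamma<1/2$. Here $f$ is the target and $\lambda$ is explicit and homogeneous of degree $-3$. The formula holds at all levels for gradient descent on networks of finite width $L\ge t^5$, and it gives matching upper and lower convergence rates. We also find the exact condition under which every mode is learned. Finally, for directions sampled on a lattice and infinite width, we prove that the levels progressively recover sources outside the training set, at the optimal rate in the frequency.
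\end{abstract}

\section{Introduction}
An inverse scattering problem asks for a source or a medium, given wave measurements taken outside it. One frequency carries limited information, and a classical remedy is to refine the reconstruction while sweeping from low to high frequencies \cite{bao,chen}. Learned versions of this strategy were developed in \cite{melia,liu}. Liu, Cao, Lin and Zhong \cite{liu} attach a neural network (NN) to each frequency, feed it the new data and the preceding reconstruction, and train the levels one after another.

Their main result \cite[Theorem 5.1]{liu} concerns a two-layer convolutional NN in the neural tangent kernel (NTK) regime \cite{jacot}, trained on $M$ sources. It assumes that the parameters converge to a stationary point, and that the moduli of the $M$ data vectors, raised to some even power, are linearly independent. It concludes that the limiting output and the training target have the same Fourier transform on a countable set $B_{n,[i]}$ of sums of input frequencies. The independence assumption limits $M$ to half the number of directions, whereas the source experiments in \cite{liu} use $3840$ training samples and $30$ directions. The theorem gives no rate and does not cover finite widths or new sources.

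Earlier work on the speed of training falls into two groups:
\begin{itemize}
\item[(i)] Spectral analyses show that high frequencies are learned slowly. The power-law decay of the ReLU NTK spectrum on spheres is known \cite{basri,bietti}, and sinusoidal inputs make the NTK stationary \cite{tancik}. Frequency-domain training equations are derived in \cite{luo,zzzz,macia,molina}. On a bounded domain such equations generally couple different Fourier modes. Eigenvalue asymptotics for truncated convolutions go back to Widom \cite{widom}.
\item[(ii)] Perturbation arguments compare a wide NN with its linearization \cite{du,chizat}. For an integral loss the NTK has no spectral gap. In that situation, Gentile and Welper \cite{gentile,welper} bound the error of fully connected networks from above, for targets in $H^s$ with $s<1/2$.
\end{itemize}

In this work, we strengthen the theorem of \cite{liu} in three ways. First, Theorem~\ref{th:main} gives an asymptotic formula for every Fourier mode of the output, at finite time and finite width. It allows any number of samples and noisy data, and it assumes neither convergence nor smoothness of the targets. The exponent $-3$ in this formula is the one suggested by (i). What is new is the solution of the coupled dynamics on a bounded domain, with an explicit leading term and a remainder small enough to identify the exact rate. Second, Theorem~\ref{th:limit} gives a necessary and sufficient condition for complete recovery, and it contains \cite[Theorem 5.1]{liu}. Third, Theorem~\ref{th:unseen} proves progressive recovery of sources that were not used in training. This last result uses the lattice sampling of the Fourier method \cite{zhangguo} in place of a polar grid.

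The proofs start from the kernel formula and the sum-of-squares expansion in \cite{liu}. The finite-width step adapts the arguments in (ii), and the comparison of empirical and population flows follows the approach to early stopping in \cite{yao}.

Section~\ref{sc2} describes the data, and Section~\ref{sc3} the network and its training. The training targets are treated in Section~\ref{sc4} and the unseen targets in Section~\ref{sc5}. Section~\ref{sc6} concludes, and the Appendix contains the proofs of three lemmas.

\section{Problem Setting}\label{sc2}
\noindent\textbf{ISP.} In the inverse source problem (ISP), the unknown is a real function $f\in L^2(\R^2)$ with compact support in $\Omega=\{|r|<R\}$. One measures on $\partial\Omega$ the Cauchy data of the outgoing solution of $\Delta\psi+\kappa^2\psi=-f$. If $\kappa=2\pi|\nu|$, Green's identity yields
\[
\hat f(\nu):=\int_{\R^2}f(r)e^{2\pi\ii\nu\cdot r}\dd r
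=\int_{\partial\Omega}\big(\psi\,\partial_{\mathbf n}e^{2\pi\ii\nu\cdot r}-e^{2\pi\ii\nu\cdot r}\partial_{\mathbf n}\psi\big)\dd s .
\]

\medskip
\noindent\textbf{Multi-frequency data.} Fix $0<\nu_1<\dots<\nu_N$ and finite sets $S_n=-S_n\subset\{|\nu|=\nu_n\}$, and put $\cS=\bigcup_nS_n$. In the \emph{polar grid} of \cite{liu}, each $S_n$ consists of $2N_\theta$ equispaced points. The data and the domain feature at level $n$ are
\[
b_n(\nu)=\hat f(\nu)+\epsilon_n(\nu)\quad(\nu\in S_n),\qquad
\tilde f_n(r)=\sum_{\nu\in S_n}b_n(\nu)e^{-2\pi\ii\nu\cdot r},
\]
where the noise satisfies $\epsilon_n(-\nu)=\overline{\epsilon_n(\nu)}$. Section~\ref{sc4} puts no size restriction on $\epsilon_n$. It therefore also covers the inverse medium problem whenever the feature has this form.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ and operator norms. Functions in $L^2(\Omega)$ are extended by zero.

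\section{Multi-Level Learning Framework}\label{sc3}
\subsection{The Network Architecture}
\noindent\textbf{Two-layer convolutional NN.} Starting from $\cN_0=0$, the subnetwork at level $n$ is
\begin{equation}\label{net}
\cN_\Theta(r)=\frac{\one_\Omega(r)}{\sqrt L}\sum_{l=1}^Lw_l\,
\sigma\Big(\frac1{\sqrt L}\sum_{j=1}^L\big(W^{(1)}_{lj}*\cN_{n-1}+W^{(2)}_{lj}*\tilde f_n\big)(r)\Big),
\end{equation}
where $\sigma(u)=\max\{u,0\}$. Its output after training is $\cN_n$. This is the model of \cite[Section 5]{liu}. The factor $\one_\Omega$ enforces the support condition assumed there and changes neither the loss nor the kernel.

\medskip
\noindent\textbf{Initialization random fields.} As computed in \cite[Appendix]{liu}, the filters act by
\[
W^{(1)}*\cN_{n-1}=C_0\sum_{\nu\in\cS}Z^{(1)}_\nu\widehat{\cN_{n-1}}(\nu)e^{-2\pi\ii\nu\cdot r},\qquad
W^{(2)}*\tilde f_n=C_0\sum_{\nu\in S_n}Z^{(2)}_\nu b_n(\nu)e^{-2\pi\ii\nu\cdot r},
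\]
with a fixed $C_0>0$. Initially the $w_l$ are standard real Gaussians and the $Z_\nu$ are standard complex Gaussians. They are independent, also across levels, apart from the constraint $Z_{-\nu}=\overline{Z_\nu}$.

Let $V$ be the real Euclidean space of conjugate-symmetric vectors in $\mathbb C^{\cS}\times\mathbb C^{S_n}$. Let $U_r$ be the orthogonal map of $V$ that multiplies each entry of frequency $\nu$ by $e^{-2\pi\ii\nu\cdot r}$. Then \eqref{net} reads
\[
\cN_\Theta(r)=\frac{\one_\Omega(r)}{\sqrt L}\sum_{l=1}^Lw_l\,\sigma(\langle\omega_l,U_rx\rangle),\qquad
x=C_0\big(\widehat{\cN_{n-1}}|_{\cS},\,b_n\big)\in V,
\]
where $\omega_l=L^{-1/2}\sum_j\overline{Z^{lj}}$ is initially a standard Gaussian vector in $V$. A gradient step on the coefficient vectors $Z^{lj}\in V$ induces a gradient step of the same size on $\omega_l$. We may thus take $\Theta=(w_l,\omega_l)_{l\le L}$.

\subsection{The Training Algorithm}
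Let $f=(f_1,\dots,f_M)$ be the training targets. At level $n$ they have data $b_{n,i}$ and inputs $x_i$; we omit the level index when it is fixed. With $E_i=\cN_{\Theta,i}-f_i$, the loss and the gradient descent iteration are
\begin{equation}\label{gd}
\mathcal T(\Theta)=\frac1M\sum_{i=1}^M\int_\Omega|E_i|^2\dd r,\qquad
\Theta_{k+1}=\Theta_k-\eta\nabla\mathcal T(\Theta_k),
\end{equation}
where $\sigma'(0):=0$. The training time after $k$ steps is $t=k\eta$.

The limiting NTK is \cite[Lemma 5.2]{liu} (see also \cite{cho})
\[
\cK(z,z')=|z||z'|\,\varphi\Big(\frac{\langle z,z'\rangle}{|z||z'|}\Big),\qquad
\varphi(\rho)=\frac{\sqrt{1-\rho^2}+2\rho(\pi-\arccos\rho)}{2\pi}.
\]
The \emph{NTK flow} from an initial output $\cN^0$ is $E(t)=e^{-tK}(\cN^0-f)$, where $K$ acts on $L^2(\Omega)^M$ by
\[
(Ku)_i(r)=\frac2M\sum_{i'=1}^M\int_\Omega\cK(U_rx_i,U_{r'}x_{i'})\,u_{i'}(r')\dd r' .
\]
At infinite width, the random initial output is the centered Gaussian field with the covariance of \eqref{net}, which does not depend on $L$.

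By \cite[Eq.~(30)]{liu}, $\varphi(\rho)=\rho/2+\sum_{\alpha\ge0}c_\alpha\rho^{2\alpha}$ uniformly on $[-1,1]$, where
\[
c_0=\frac1{2\pi},\qquad c_\alpha=\frac{8\binom{2\alpha-2}{\alpha-1}-\binom{2\alpha}{\alpha}}{2\pi\,4^\alpha(2\alpha-1)}>0\quad(\alpha\ge1).
\]
For nonzero inputs, put $y_i(r)=U_rx_i/|x_i|$ and $Y_i=y_i\otimes y_i$. Then
\begin{equation}\label{sos}
\frac M2\langle Ku,u\rangle=\frac12|m_1(u)|^2+\sum_{\alpha\ge0}c_\alpha|m_{2\alpha}(u)|^2,\qquad
m_j(u)=\sum_i|x_i|\int u_i\,y_i^{\otimes j}\dd r .
\end{equation}

\section{Theoretical Analysis for the Training Targets}\label{sc4}
The network commutes with translations and positive scalings of its input. Our assumption excludes samples whose data agree up to a translation and a real factor.

\begin{assumption}\label{a1}
For each $n$, if $c\in\R$, $|h|\le2R$ and $e^{-2\pi\ii\nu\cdot h}b_{n,i}(\nu)=c\,b_{n,i'}(\nu)$ for all $\nu\in S_n$, then $i=i'$ and $h=0$.
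\end{assumption}

On the polar grid with $N_\theta\ge4$, this holds for every $M$ and almost all data. It suffices that no $b_{n,i}(\nu)$ vanishes and that the functions $\nu\mapsto|b_{n,i}(\nu)|$ are pairwise non-proportional. Indeed, the relation then forces $i=i'$ and $c=\pm1$, so $2\nu\cdot h\in\mathbb Z$ on $S_n$. The two neighbors of $\nu$ add up to $2\cos(\pi/N_\theta)\nu$. This factor is an algebraic integer in $(1,2)$, hence irrational. Thus $\nu\cdot h=0$ on $S_n$, and $h=0$.

With the sum running over both blocks of $x_i$, define
\begin{equation}\label{lambda}
G_i=\frac1{|x_i|^2}\sum_\nu|x_i(\nu)|^2\,\nu\nu^\top,\qquad
\lambda_i(\xi)=\frac{|x_i|^2}{2\pi^2M\sqrt{\det G_i}\;(\xi^\top G_i^{-1}\xi)^{3/2}} .
\end{equation}
Under Assumption~\ref{a1}, no $h\ne0$ is orthogonal to the support of $b_{n,i}$, so $x_i\ne0$ and $G_i$ is positive definite. We set $e^{-t\lambda_i(0)}=0$. For the output $\cN_i(t)$ at time $t$, define $\mathcal R_i$ by
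\begin{equation}\label{law}
\widehat{\cN_i(t)}(\xi)=\big(1-e^{-t\lambda_i(\xi)}\big)\hat f_i(\xi)+\mathcal R_i(t,\xi),\qquad\xi\in\R^2,
\end{equation}
and let $\mathcal E(t)=\max_i\big(\|\mathcal R_i(t)\|_{L^2(\R^2)}+\|\mathcal R_i(t)\|_{L^\infty(\R^2)}\big)$.

In this section, constants may depend on the training targets and their data, on $R$, $\cS$ and $C_0$, and on the fixed parameters of each statement. They never depend on $t$, $L$ or $\eta$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{a1} hold and let $0<\gamma<1/2$.
\begin{itemize}
\item[(i)] Fix a level and $B>0$, and suppose that the first blocks of the $x_i$ have norm at most $B$. Then the NTK flow satisfies
\[
\mathcal E(t)\le C\big(t^{-1/2}+t^{-\gamma}\|\cN^0\|_{H^{3\gamma}(\Omega)}\big),\qquad t\ge1 .
\]
For the random initial output, $\EE\|\cN^0\|^2_{H^{3\gamma}(\Omega)}\le C$.
\item[(ii)] For each $p\in(0,1)$ there are $\eta_0,t_0,C>0$ with the following property. Train the levels successively by \eqref{gd} with $\eta\le\eta_0$, using at level $n$ a time $t_n\ge t_0$ and a width $L\ge t_n^5$. Then, with probability at least $1-p$, we have $\mathcal E(t_n)\le Ct_n^{-\gamma}$ at every level $n=1,\dots,N$.
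\end{itemize}
\end{theorem}

Thus each level acts on its targets as an explicit low-pass filter. For instance, if $G_i=\frac12\bar\nu^2I$, the filter is $1-e^{-(\Lambda/|\xi|)^3}$ with
\[
\Lambda=\Big(\frac{|x_i|^2\,\bar\nu\,t}{2\sqrt2\,\pi^2M}\Big)^{1/3}.
\]
The level enters through the energy $|x_i|^2$ and the root-mean-square frequency $\bar\nu$ of its input.

\begin{corollary}\label{cor}
Let $0<s<3/2$. In Theorem~\ref{th:main}(i), with the random initial output, almost surely
\[
\|\cN_i(t)-f_i\|=O(t^{-s/3})\quad\Longleftrightarrow\quad\|\hat f_i\|_{L^2(|\xi|>\Lambda)}=O(\Lambda^{-s}).
\]
In Theorem~\ref{th:main}(ii) with $\gamma\ge s/3$, the condition on the right gives $\|\cN_{n,i}-f_i\|\le Ct_n^{-s/3}$. It holds, in particular, if $f_i\in H^s(\R^2)$.
\end{corollary}

The next result does not need Assumption~\ref{a1}. Let $\Gamma_i$ be the set of all sums of an even number of frequencies, repetitions allowed, at which $x_i$ has a nonzero entry.

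\begin{theorem}\label{th:limit}
If all $x_i\ne0$, then the NTK flow converges in $L^2(\Omega)^M$ to a limit $E(\infty)$, and the following hold.
\begin{itemize}
\item[(i)] Fix $i$. If $U_hx_i\notin\R x_{i'}$ for all $i'\ne i$ and $|h|<2R$, then $\widehat{E_i(\infty)}=0$ on $\Gamma_i$.
\item[(ii)] We have $E(\infty)=0$ for every initial output if and only if the conditions $U_hx_i\in\R x_{i'}$ and $|h|<2R$ force $i=i'$ and $h=0$.
\end{itemize}
\end{theorem}

Part (i) implies \cite[Theorem 5.1]{liu}. The independence assumed there makes the functions $|\hat f_i|$ on $S_n$ pairwise non-proportional, and $B_{n,[i]}\subset\Gamma_i$. (When $B_{n,[i]}$ is dense, the conclusion of \cite{liu} already gives full recovery by continuity. The gain in Theorem~\ref{th:limit} then lies in the hypotheses.)

We need three lemmas, which are proved in the Appendix. They assume the setting of Theorem~\ref{th:main}(i), and their constants are uniform over the compact set $\mathcal X$ of inputs $(x_1,\dots,x_M)$ allowed there. Write $\lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$. By compactness, $c|\xi|^{-3}\le\lambda_i(\xi)\le C|\xi|^{-3}$ on $\mathcal X$.

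\begin{lemma}\label{le1}
There is a continuous, compactly supported $M\times M$ matrix function $A$ such that $Ku=\one_\Omega(A*u)$ and
\[
|\hat A(\xi)-\lambda(\xi)|\le C|\xi|^{-5},\qquad|\hat A(\xi)|\le C(1+|\xi|)^{-3},\qquad\xi\ne0 .
\]
\end{lemma}

\begin{lemma}\label{le2}
For $0\le\mu\le3/2$, $t\ge0$ and $g\in H^\mu(\R^2)^M$,
\[
\|e^{-tK}\one_\Omega g\|\le C(1+t)^{-\mu/3}\|g\|_{H^\mu}.
\]
\end{lemma}

\begin{lemma}\label{le3}
For $0\le\mu<3/2$ and $L\le\infty$, we have $\EE\|\cN^0\|^2_{H^\mu(\Omega)}\le C$. Moreover, for $p\in(0,1)$ there are $\eta_0,t_0,C$ such that, if $\eta\le\eta_0$, $t=k\eta\ge t_0$ and $t^5\le L<\infty$, the errors $E^k$ of \eqref{gd} satisfy
\[
\|E^k-e^{-tK}E^0\|\le Ct^{-1/2}(\log t)^{5/4}
\]
with probability at least $1-p$.
\end{lemma}

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:main}.}
(i) For $t\ge1$, define $v(t)$ on $\R^2$ by $\hat v(t)=e^{-t\lambda}\hat f$. We first show that $v$ is negligible outside $\Omega$. The function $1-e^{-\lambda_i}$ is smooth, also at the origin, and it is integrable together with all its derivatives. It is therefore the Fourier transform of a bounded, rapidly decreasing function $\phi_i$. By homogeneity,
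\[
v_i(t)=f_i-t^{2/3}\phi_i(t^{1/3}\,\cdot)*f_i .
\]
The support of $f_i$ has positive distance from $\Omega^c$, so Young's inequality gives
\begin{equation}\label{outside}
\|v(t)\|_{L^1(\Omega^c)}+\|v(t)\|_{L^2(\Omega^c)}\le Ct^{-2}.
\end{equation}

Next let $d(t)=\one_\Omega v(t)-e^{-tK}f$. By Lemma~\ref{le1},
\[
d'+Kd=\one_\Omega g,\qquad
\hat g(t)=(\hat A-\lambda)e^{-t\lambda}\hat f-\hat A\,\widehat{\one_{\Omega^c}v(t)} .
\]
The same lemma and \eqref{outside} give
\[
\|g(t)\|_{H^{3/2}}\le C\sup_{\xi\ne0}\Big((1+|\xi|)^{3/2}|\xi|^{-5}e^{-ct/|\xi|^3}\Big)\|f\|+Ct^{-2}\le Ct^{-7/6}.
\]
Also $d(1)=\one_\Omega g_0$, where $g_0=v(1)-f+A*\int_0^1e^{-\tau K}f\dd\tau$ is bounded in $H^3$. Duhamel's formula and Lemma~\ref{le2} now yield
\[
\|d(t)\|\le Ct^{-1/2}+C\int_1^t(1+t-\tau)^{-1/2}\tau^{-7/6}\dd\tau\le Ct^{-1/2}.
\]
The remainder $\mathcal R(t)$ is the Fourier transform of
\[
\cN(t)-f+v(t)=d(t)+\one_{\Omega^c}v(t)+e^{-tK}\cN^0 .
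\]
To bound the last term, extend $\cN^0$ to $H^{3\gamma}(\R^2)$ and apply Lemma~\ref{le2}. The first and last terms vanish outside $\Omega$, so their $L^2$ norms control their $L^1$ norms. With \eqref{outside}, this bounds $\mathcal R$ in both $L^2$ and $L^\infty$. The moment bound is part of Lemma~\ref{le3}.

(ii) Set $B=C_0(|\cS||\Omega|)^{1/2}(1+\max_i\|f_i\|)$. The first blocks vanish at level $1$. Suppose that they are bounded by $B$ at level $n$, and condition on the earlier levels. Part (i), Lemma~\ref{le3} and Markov's inequality give $\mathcal E(t_n)\le Ct_n^{-\gamma}$ with conditional probability at least $1-p/N$. The constant is deterministic because it is uniform on $\mathcal X$. Enlarge $t_0$ so that $Ct_0^{-\gamma}\le1$. Then \eqref{law} gives $\|\cN_{n,i}\|\le\|f_i\|+1$, so the first blocks at level $n+1$ are again bounded by $B$. Induction and a union bound finish the proof. \qed

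\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
Take $\gamma\ge s/3$ and put $a(\Lambda)=\|\hat f_i\|_{L^2(|\xi|>\Lambda)}$. By \eqref{law}, the error differs from $\|e^{-t\lambda_i}\hat f_i\|$ by $O(t^{-\gamma})$. A decomposition into dyadic annuli gives
\[
c\,a(t^{1/3})\le\|e^{-t\lambda_i}\hat f_i\|\le a(t^{1/3})+\sum_{j\ge0}e^{-c8^j}a(2^{-j-1}t^{1/3}),
\]
and both claims follow. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:limit}.}
The operator $K$ is bounded, self-adjoint and nonnegative. Hence $E(t)$ converges to the orthogonal projection $u$ of $E(0)$ onto $\ker K$. By \eqref{sos}, the compactly supported signed measure $\sum_i|x_i|(Y_i)_*(u_i\dd r)$ annihilates all polynomials, so it is zero. Note that $Y_i(r)=Y_{i'}(r')$ exactly when $U_{r-r'}x_i\in\R x_{i'}$.

In (i), the Borel set $Y_i(\Omega)$ is thus disjoint from all other $Y_{i'}(\Omega)$, and so $(Y_i)_*(u_i\dd r)=0$. If $x_i$ has nonzero entries at $\nu$ and $\nu'$, then $e^{2\pi\ii(\nu+\nu')\cdot r}$ is a linear function of $Y_i(r)$. Consequently $e^{2\pi\ii\xi\cdot r}$ is a polynomial in $Y_i(r)$ for $\xi\in\Gamma_i$, and $\hat u_i(\xi)=0$.

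Under the condition in (ii), each $Y_i$ is in addition injective on $\Omega$. Then $u_i$ integrates to zero over every compact subset of $\Omega$, and $u=0$.

Conversely, let $U_hx_i\in\R x_{i'}$ with $|h|<2R$ and $(i',h)\ne(i,0)$, so that $y_i(r+h)=\pm y_{i'}(r)$. Choose a small disc $D$ with $D,D+h\subset\Omega$, these two discs being disjoint if $i=i'$. Choose $0\ne\phi\in L^2(D)$ with $\int\phi\,y_{i'}\dd r=0$. Form $u$ by placing $\phi/|x_{i'}|$ in component $i'$ and adding $-\phi(\cdot-h)/|x_i|$ in component $i$. All moments in \eqref{sos} vanish, so $0\ne u\in\ker K$. The initial error $u$ never decays. \qed

\section{Theoretical Analysis for Unseen Targets}\label{sc5}
By Theorem~\ref{th:main}, even the first level eventually fits every mode of the training targets. The benefit of higher frequencies should therefore be measured on new sources. We do so in a setting where the Fourier modes decouple.

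\begin{assumption}\label{a2}
For some $\ell>2R$, we have $\cS\subset\ell^{-1}\mathbb Z^2$, and the window $\Omega$ in \eqref{net} and \eqref{gd} is replaced by the square $Q=(-\ell/2,\ell/2)^2$. The training samples $\zeta_1,\dots,\zeta_M$ and the test sample $\zeta=(f,b_1,\dots,b_N)$ are i.i.d.\ and lie in a bounded set $\mathcal Z\subset L^2(\Omega)\times\mathbb C^{\cS}$.
\end{assumption}

Every level is trained on the same $M$ samples by the NTK flow for time $t$. The initial output is zero, which can be arranged by subtracting a frozen copy of the initial network \cite{chizat}. The output for any sample with input $x$ is then $\cN_n(r)=\one_Q(r)F(t,U_rx)$, where
\begin{equation}\label{flow}
\partial_\tau F(\tau,z)=\frac2M\sum_{i=1}^M\int_Q\cK(z,U_rx_i)\big(f_i(r)-F(\tau,U_rx_i)\big)\dd r,\qquad F(0,\cdot)=0 .
\end{equation}
Let $P_n$ be the orthogonal projection of $L^2(Q)$ onto the modes in $\Sigma_n=S_1\cup\dots\cup S_n$, with $P_0=0$. Taking expectations over all samples, put
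\[
\|u\|_*^2=\EE\|u\|^2_{L^2(Q)},\qquad
\delta_n^2=\ell^{-2}\,\EE\sum_{j\le n}\sum_{\nu\in S_j}|\epsilon_j(\nu)|^2 .
\]

\begin{theorem}\label{th:unseen}
Under Assumption~\ref{a2}, there are $m=m(N)$ and $C=C(\cS,\ell,C_0,\mathcal Z)$ such that, for all $n\le N$, $t\ge1$ and $M\ge1$,
\begin{align*}
\|P_n(\cN_n-f)\|_*&\le\delta_n+C\big(t^{-1/2}+t^mM^{-1/2}\big),\\
\|\cN_n-f\|_*&\le\big(\delta_n^2+\|(I-P_n)f\|_*^2\big)^{1/2}+C\big(t^{-1/2}+t^mM^{-1/2}\big).
\end{align*}
\end{theorem}

With $t=M^{1/(2m+1)}$, the last term tends to zero as $M\to\infty$. Level $n$ thus recovers, up to the noise, all modes of a new source measured so far, although it receives only the data on $S_n$. Assumption~\ref{a1} is not needed.

Suppose that the data are exact, that $\Sigma_n$ consists of all nonzero lattice points with $|\nu|\le\nu_n$, and that the sources have mean zero and $\|f\|_{H^s}\le1$ for some $s>0$. The limiting error is then $O(\nu_n^{-s})$, and no method achieves a better order. Indeed, take $|\Sigma_n|+2$ disjoint translates of a smooth bump of width $c/\nu_n$ in $\Omega$. Some nonzero combination $g$ has mean zero and $P_ng=0$, and it satisfies $\|g\|_{H^s}\le C\nu_n^s\|g\|$. The sources $\pm g/\|g\|_{H^s}$ have the same data up to level $n$ and lie at distance at least $c\nu_n^{-s}$.

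\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:unseen}.}
Define a population hierarchy $(\bar x,\bar F,\bar\cN_n)$ by replacing the sample average in \eqref{flow} with the expectation at every level. It does not depend on the training set.

\smallskip
\noindent\emph{Step 1: the population hierarchy.}
We have $f-\bar\cN_n=e^{-tT}f$, where $T$ acts on square-integrable functions of $(\zeta,r)$ and has kernel $2\cK(U_{r-r'}\bar x(\zeta),\bar x(\zeta'))$. This kernel is periodic in $r-r'$, so $T$ commutes with $P_n$. In particular,
\begin{equation}\label{high}
\|(I-P_n)(f-\bar\cN_n)\|_*\le\|(I-P_n)f\|_* .
\end{equation}
For the low modes, consider
\[
g=P_{n-1}\bar\cN_{n-1}+\ell^{-2}\tilde f_n=\langle a,U_r\bar x\rangle .
\]
Here $a\in V$ equals $(C_0\ell^2)^{-1}$ on $\Sigma_{n-1}$ in the first block and on the whole second block, and vanishes elsewhere. The series for $\varphi$ shows that $2\cK(z,z')-\langle z,z'\rangle$ is a positive semidefinite kernel. Hence $|\langle g,u\rangle_*|\le|a|\,\|T^{1/2}u\|_*$ for all $u$, and the spectral theorem gives $\|e^{-tT}g\|_*\le|a|t^{-1/2}$. With $e_n=\|P_n(f-\bar\cN_n)\|_*$, we obtain
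\[
e_n=\|e^{-tT}P_nf\|_*\le\|P_nf-g\|_*+|a|t^{-1/2}
=\big(e_{n-1}^2+\delta_n^2-\delta_{n-1}^2\big)^{1/2}+|a|t^{-1/2}.
\]
By induction, $e_n\le\delta_n+Ct^{-1/2}$. Together with \eqref{high}, this proves both bounds for $\bar\cN_n$.

\smallskip
\noindent\emph{Step 2: the sampling error.}
Let $D_n=\sup_{\zeta\in\mathcal Z}\|\cN_n-\bar\cN_n\|_{L^\infty(Q)}$, so that $D_0=0$. Let $\varrho_n\ge1$ bound the level-$n$ inputs of both hierarchies on $\mathcal Z$. Since $\theta\mapsto\varphi(\cos\theta)$ is Lipschitz,
\[
|\cK(z,z')-\cK(z,z'')|\le C|z||z'-z''| .
\]
The mean square residual does not increase along \eqref{flow}. Thus $F(t,\cdot)$ and $\bar F(t,\cdot)$ vanish at $0$ and have Lipschitz constant at most $Ct\varrho_n$. We may therefore take $\varrho_{n+1}=Ct\varrho_n^2$, so each $\varrho_n$ is deterministic and polynomial in $t$.

Let $F^\circ$ solve \eqref{flow} with the inputs $\bar x(\zeta_i)$ in place of $x_i$. The two sets of inputs differ by at most $CD_{n-1}$. Their operators hence satisfy $\|K-K^\circ\|\le C\varrho_nD_{n-1}$, and $\|e^{-\tau K}-e^{-\tau K^\circ}\|\le C\tau\varrho_nD_{n-1}$. Integrating \eqref{flow} gives
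\[
|F(t,z)-F^\circ(t,z)|\le Ct^2\varrho_n^2D_{n-1}|z| .
\]
In the reproducing kernel Hilbert space $\mathcal H$ of $\cK$,
\[
\partial_\tau(F^\circ-\bar F)=-T_M(F^\circ-\bar F)+\frac1M\sum_i\Psi_\tau(\zeta_i)-\EE\Psi_\tau(\zeta),
\]
where $T_M\ge0$ is twice the empirical covariance operator of the features $\cK(\cdot,U_r\bar x(\zeta_i))$, and
\[
\Psi_\tau(\zeta)=2\int_Q\cK(\cdot,U_r\bar x)\big(f(r)-\bar F(\tau,U_r\bar x)\big)\dd r .
\]
The $\Psi_\tau(\zeta_i)$ are i.i.d.\ with $\EE\|\Psi_\tau\|_{\mathcal H}^2\le C\varrho_n^2$. Duhamel's formula gives $\EE\|F^\circ(t)-\bar F(t)\|^2_{\mathcal H}\le Ct^2\varrho_n^2/M$. Since $|h(z)|\le\|h\|_{\mathcal H}|z|$ for $h\in\mathcal H$, the preceding estimates yield
\[
D_n\le Ct^2\varrho_n^3D_{n-1}+\varrho_n\|F^\circ(t)-\bar F(t)\|_{\mathcal H}.
\]
By induction, $(\EE D_n^2)^{1/2}\le Ct^mM^{-1/2}$. Combining this with Step 1 proves the theorem. \qed

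\section{Conclusion}\label{sc6}
In this work, we obtained a quantitative description of the two-layer multi-level network of \cite{liu}. On the training targets, each level acts as an explicit filter whose bandwidth grows like $t^{1/3}$, already at polynomial width. On unseen targets, with lattice sampling, the levels accumulate the measured modes and reach the optimal error for the current frequency. Some limitations remain. The constants in Theorem~\ref{th:main} depend on the training set and come from a compactness argument, and we do not claim that the width $t^5$ is optimal. We have not proved Theorem~\ref{th:unseen} for the polar grid or at finite width.

\section*{Appendix. Proofs of Lemmas~\ref{le1}--\ref{le3}}
\begin{proof}[Proof of Lemma~\ref{le1}]
Put $\rho_{ii'}(h)=\langle y_i(h),y_{i'}(0)\rangle$ and $q_i(h)=(h^\top G_ih)^{1/2}$. The function $\rho_{ii}$ is smooth and even, and $1-\rho_{ii}=2\pi^2q_i^2+O(|h|^4)$. Assumption~\ref{a1} and the compactness of $\mathcal X$ give $c,\varepsilon>0$ such that
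\begin{equation}\label{sep}
1-\rho_{ii}(h)^2\ge c|h|^2,\qquad1-\rho_{ii'}(h)^2\ge c\quad(i\ne i'),\qquad|h|\le2R+2\varepsilon .
\end{equation}
Choose a smooth cutoff $\chi$ supported in this disc and equal to $1$ for $|h|\le2R$. Set
\[
A_{ii'}=\frac2M|x_i||x_{i'}|\,\chi\,\varphi(\rho_{ii'}).
\]
Then $Ku=\one_\Omega(A*u)$. Since $\varphi$ is smooth on $(-1,1)$, only the diagonal entries are singular, and only at $h=0$.

Near $\rho=1$ we have $\varphi(\rho)=\rho-\sqrt{1-\rho}\,\beta(\rho)$, with $\beta$ smooth and $\beta(1)=1/(\sqrt2\pi)$. Write $O_3$ for a function whose derivatives of each order $j\ge0$ are $O(|h|^{3-j})$ near $0$. Then
\[
\varphi(\rho_{ii})=\rho_{ii}-q_i+O_3,\qquad e^{-q_i}=\cosh q_i-q_i+O_3,
\]
and $\cosh q_i$ is smooth. So $A_{ii}-\frac2M|x_i|^2e^{-q_i}$ is the sum of a Schwartz function and a compactly supported $O_3$ function that is smooth away from $0$.

The latter has Fourier transform $O(|\xi|^{-5})$. To see this, split it smoothly at $|h|=1/|\xi|$. Bound the inner part by its $L^1$ norm, and integrate the outer part by parts six times. Finally,
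\[
\frac2M|x_i|^2\,\widehat{e^{-q_i}}(\xi)=\frac{4\pi|x_i|^2}{M\sqrt{\det G_i}\,(1+4\pi^2\xi^\top G_i^{-1}\xi)^{3/2}}=\lambda_i(\xi)+O(|\xi|^{-5}).
\]
This proves both bounds for $|\xi|\ge1$. For $|\xi|<1$ they follow from the boundedness of $\hat A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le2}]
We claim that, uniformly on $\mathcal X$,
\begin{equation}\label{coer}
\langle Ku,u\rangle\ge c\|u\|^2_{H^{-3/2}(\R^2)},\qquad u\in L^2(\Omega)^M .
\end{equation}
Lemma~\ref{le1} and Plancherel's theorem give
\begin{equation}\label{gard}
\langle Ku,u\rangle\ge c\|u\|^2_{H^{-3/2}}-C\|u\|^2_{H^{-5/2}} .
\end{equation}
If \eqref{coer} fails, there are inputs $x^{(j)}\to x$ in $\mathcal X$ and functions $u^{(j)}$ with $\|u^{(j)}\|_{H^{-3/2}}=1$ and $\langle K^{(j)}u^{(j)},u^{(j)}\rangle\to0$. By Rellich's theorem, a subsequence converges in $H^{-5/2}$ to some $u\in H^{-3/2}$ supported in $\overline\Omega$. By \eqref{gard}, $u\ne0$. Passing to the limit in each even moment in \eqref{sos} gives
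\[
\sum_i|x_i|\,\langle u_i,P(Y_i)\rangle=0\qquad\text{for every polynomial }P .
\]
By \eqref{sep}, the map $(i,r)\mapsto Y_i(r)$ is injective on $M$ copies of the closed disc of radius $R+\varepsilon$. It is an immersion, because $\partial_hy_i\perp y_i$ and $|\partial_hy_i|=2\pi q_i(h)$. It is therefore an embedding. Every smooth $M$-tuple on this disc thus has the form $(\Phi(Y_i))_i$ for one smooth function $\Phi$ on $V\otimes V$. Approximate $\Phi$ by polynomials in $C^2$ on a large ball. Since $u\in H^{-2}$ is supported in $\overline\Omega$, we get $u=0$. This contradiction proves \eqref{coer}.

For $u\in L^2(\Omega)^M$, it follows that
\[
|\langle e^{-tK}\one_\Omega g,u\rangle|\le\|g\|_{H^{3/2}}\|e^{-tK}u\|_{H^{-3/2}}
\le C\|g\|_{H^{3/2}}\|K^{1/2}e^{-tK}u\|\le Ct^{-1/2}\|g\|_{H^{3/2}}\|u\| .
\]
With $\|e^{-tK}\|\le1$, this settles $\mu=3/2$. For smaller $\mu$, split $g$ at $|\xi|=(1+t)^{1/3}$. Apply the case $\mu=3/2$ to the low frequencies and the contraction property to the rest.
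\end{proof}

\begin{proof}[Proof of Lemma~\ref{le3}]
\emph{Initial output.} The gradient of $\cN^0_i$ in $\Omega$ is a normalized sum of the independent centered terms $w_l\one_{\{\langle\omega_l,y_i(r)\rangle>0\}}\langle\omega_l,\nabla U_rx_i\rangle$. The indicators at $r$ and $r'$ differ with probability $\pi^{-1}\arccos\rho_{ii}(r-r')\le C|r-r'|$, and this event is independent of $|\omega_l|$. Hence $\EE\|\cN^0\|^2_{H^1(\Omega)}\le C$ and
\[
\EE|\nabla\cN^0_i(r)-\nabla\cN^0_i(r')|^2\le C|r-r'| .
\]
For $1<\mu<3/2$, the expected squared Slobodeckij seminorm is at most $C\iint_{\Omega^2}|r-r'|^{1-2\mu}<\infty$. The quantity $\EE\|\cN^0\|^2_{H^\mu}$ depends only on the covariance, so the bound also holds for $L=\infty$.

\smallskip
\noindent\emph{Stability of the Jacobian.} Let $e(\Theta)=\sqrt{2/M}\,E$, and let $J_\Theta$ be its Jacobian, formed with $\sigma'(0)=0$. Then $\nabla\mathcal T=J_\Theta^*e$. Write $J_j=J_{\Theta_j}$, and mark initial weights with the superscript $0$. The operator $K_L=J_0J_0^*$ is an average of $L$ i.i.d.\ operators with mean $K$. Their Hilbert--Schmidt norms have bounded second moment, so $\EE\|K_L-K\|^2\le C/L$.

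Let $a_l(\varepsilon)=\sum_i|\{r\in\Omega:|\langle\omega_l^0,y_i(r)\rangle|\le\varepsilon\}|$. Bounding the bivariate Gaussian density and using \eqref{sep}, we find
\[
\EE\,a_l(\varepsilon)^2\le C\varepsilon^2\sum_i\iint_{\Omega^2}\frac{\dd r\dd r'}{\sqrt{1-\rho_{ii}(r-r')^2}}\le C\varepsilon^2 .
\]
Put $s_l=M|\Omega|+\max_{0\le j\le\lceil\log_2L\rceil}2^ja_l(2^{-j})$. Then $\EE s_l^2\le C\log L$, and $a_l(\varepsilon)\le2s_l(\varepsilon+1/L)$ for all $\varepsilon\ge0$. By Markov's inequality, there is a constant $D\ge1$ such that, with probability at least $1-p$,
\[
\|e(\Theta_0)\|\le D,\qquad\|K_L-K\|\le DL^{-1/2},\qquad\frac1L\sum_l(w_l^0)^4s_l^2\le D\log L .
\]
We work on this event. Set $\eta_0=(D+\sup_{\mathcal X}\|K\|)^{-1}$ and $\Delta=3D\sqrt t$. For large $t_0$, we have $1\le\Delta\le\sqrt L$.

Neuron $l$ can change its activation at $(i,r)$ only if $|\langle\omega_l^0,y_i(r)\rangle|\le|\omega_l-\omega_l^0|$. For $|\Theta-\Theta_0|\le\Delta$, the Hilbert--Schmidt bound and the Cauchy--Schwarz inequality therefore give
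\[
\|J_\Theta-J_0\|^2\le\frac{C\Delta^2}L+\frac CL\sum_l(w_l^0)^2s_l\Big(|\omega_l-\omega_l^0|+\frac1L\Big)\le C\Delta\sqrt{\frac{\log L}L}.
\]
As $L\ge t^5$, we conclude that $\|J_\Theta-J_0\|\le\vartheta:=Ct^{-1}(\log t)^{1/4}$ on this ball.

\smallskip
\noindent\emph{Comparison with the linearization.} Put $\theta_j=\Theta_j-\Theta_0$, $e_j=e(\Theta_j)$ and $g_j=e_j-e_0-J_0\theta_j$. Integration along a segment, pointwise in $(i,r)$, shows that $\|g_j\|\le\vartheta\Delta$ whenever $|\theta_j|\le\Delta$. With $\Xi=I-\eta J_0^*J_0$, the iteration \eqref{gd} gives $\theta_j=\bar\theta_j+\phi_j$, where
\[
\bar\theta_j=-\eta\sum_{m<j}\Xi^mJ_0^*e_0,\qquad
\phi_j=-\eta\sum_{m<j}\Xi^{j-1-m}\big(J_0^*g_m+(J_m-J_0)^*e_m\big).
\]
Moreover $e_0+J_0\bar\theta_j=(I-\eta K_L)^je_0$. The spectral theorem gives
\[
\|\Xi^m\|\le1,\qquad\|\Xi^mJ_0^*\|\le(\eta(m+1))^{-1/2},\qquad
\|J_0\Xi^mJ_0^*\|\le\min\{\eta_0^{-1},(\eta(m+1))^{-1}\}.
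\]
Multiplied by $\eta$ and summed over $m<k$, these three bounds are at most $t$, $2\sqrt t$ and $C\log t$, respectively.

Let $j\le k$, and suppose that $|\theta_m|\le\Delta$ and $\|e_m\|\le2D$ for all $m<j$. Then $|\bar\theta_j|\le2D\sqrt t$, $|\phi_j|\le8Dt\vartheta$, and
\begin{equation}\label{track}
\|e_j-(I-\eta K_L)^je_0\|\le\|g_j\|+\|J_0\phi_j\|\le C\vartheta\sqrt t\log t .
\end{equation}
Here we took $t_0$ so large that $8\vartheta\sqrt t\le1$, which ensures $|\theta_j|\le\Delta$. Enlarging $t_0$ again makes the right side of \eqref{track} at most $D$, so $\|e_j\|\le2D$. By induction, \eqref{track} holds at $j=k$.

Finally, both $I-\eta K_L$ and $I-\eta K$ are contractions, and $|(1-a)^k-e^{-ka}|\le C/k$ for $0\le a\le1$. Thus
\[
\|(I-\eta K_L)^k-e^{-tK}\|\le t\|K_L-K\|+C/k\le C/t .
\]
Together with \eqref{track}, this proves the lemma.
\end{proof}

\end{document}
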